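\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}{Algorithm}
\renewcommand{\d}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{Error bounds for self-trained adaptive MCMC without simultaneous contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive Markov chain Monte Carlo schemes that learn a surrogate target or a normalizing flow from their own output. No mixing assumption is placed on the kernels produced during adaptation. Suppose that the Metropolis chain of the true target has conductance $\Phi$, and that a model class of complexity $s$ contains a function within a constant factor of the density. Then $O(\eps^{-1}+s\Phi^{-1}\eps^{-1/2})$ density evaluations give mean squared error $\eps$ from a cold start. The Metropolis chain itself needs order $\Phi^{-2}\eps^{-1}$ evaluations in the worst case. Lower bounds show that the dependence on each of $\eps$, $\Phi$ and $s$ is optimal. For flows we prove a corresponding minimax optimal bound, in which exploration may be done by a heuristic that does not preserve the target. We also give a cost analysis for doubly intractable problems.
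\end{abstract}

\section{Introduction}

Many tasks in Bayesian statistics and computational physics reduce to approximating
\[
\pi(h)=\int_\cX h(x)\,\pi(\d x),\qquad \pi(\d x)=\frac{p(x)}{C_p}\,\nu(\d x).
\]
Here $\nu$ is a reference measure on a Borel space $\cX$, the constant $C_p=\int p\,\d\nu\in(0,\infty)$ is unknown, and evaluating $p$ is the expensive operation. Markov chain Monte Carlo (MCMC) discards each value of $p$ soon after computing it. Adaptive MCMC uses these values to fit a model that guides later steps. We have two situations in mind.

\begin{example}[Surrogate targets]\label{ex:sur}
An evaluation of $p$ may require solving a differential equation or estimating a partition function. One then runs the chain on a cheap function from a class $(f_\theta)_{\theta\in\Theta}$, evaluates $p$ now and then, and refits. A poor fit may have spurious modes or spurious barriers, and its chain need not even be irreducible.
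\end{example}

\begin{example}[Normalizing flows]\label{ex:flow}
Let $(q_\theta)_{\theta\in\Theta}$ be probability densities that can be sampled and evaluated. One proposes from $q_\theta$ and trains $\theta$ on the output, cf.~\cite{PM18,GRV22}. Some flow in the class may be an excellent proposal, while most of them miss nearly all of $\pi$.
\end{example}

In both examples the training data come from the model being trained. A model that overlooks part of the target may therefore never receive the data that would correct it.

Hofstadler and Rudolf \cite{HR26} obtained explicit mean squared error bounds for adaptive increasingly rare (AIR) MCMC, covering both varying targets and flows. They assume that all kernels of the adaptive family contract simultaneously. Their constants are thus set by the worst model in the class, and cannot show a gain from adaptation. As they point out, the assumption cannot be dropped unless the adaptation is restricted. This leaves open whether a suitable adaptation rule can profit from the \emph{best} model in the class, and how large the profit can be.

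We answer both questions in terms of evaluations of $p$. Let $\Phi$ be the conductance of the Metropolis chain for $\pi$ itself. Suppose that some model is within a constant factor of $p$. Let $s$ measure the size of the class. For example, $s=\log_2|\Theta|$ for a finite class, and $s$ is the dimension, up to a logarithm, for a log-linear class. Theorem~\ref{thm:sur} gives an estimator that uses $2m$ evaluations and satisfies, for $0\le h\le1$,
\begin{equation}\label{eq:intro}
\E|\widehat\pi_m(h)-\pi(h)|^2\le C\Big(\frac1m+\Big(\frac{s+1}{\Phi m}\Big)^2\Big).
\end{equation}
The first term is the rate of independent sampling. For comparison, the Metropolis chain reaches mean squared error $\eps$ with $O(\Phi^{-2}(B+\eps^{-1}))$ evaluations if its initial density with respect to $\pi$ is at most $e^B$, see \cite{Rud09}. The order $\Phi^{-2}\eps^{-1}$ is attained by the random walk on a path. By \eqref{eq:intro}, self-training replaces this quantity by $\eps^{-1}$ plus $s+1$ times its square root, and $B$ disappears from the count. We also prove
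\begin{itemize}
\item[1)] the same bound for flows, where exploration may be left to a heuristic such as a mode finder, see Theorem~\ref{thm:flow};
\item[2)] lower bounds for all algorithms, which show that nothing beyond the square root is possible in general, see Theorem~\ref{thm:lower};
\item[3)] a cost bound of order $\eps^{-1}\log\eps^{-1}$ for doubly intractable problems, see Section~\ref{sec:di}.
\end{itemize}
For log-linear surrogates and linearly parametrized triangular flows the training takes polynomial time.

Simultaneous contraction is replaced by the following property. If the current model causes a bias $\delta$, then a point where the model is visibly wrong appears with probability of order at least $\Phi\delta$. This holds however badly the model's own chain mixes. A suitable training rule can be shown wrong at most $s$ times, so the accumulated bias is of order $s/\Phi$.

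We now place these results in the literature. MCMC with surrogates is studied in \cite{CF05}, with refinement during the run in \cite{CMPS16,DMSP22}, and for doubly intractable posteriors in \cite{PH20}. The convergence results in \cite{CMPS16,DMSP22} rest on stability of the approximate chains. Ergodicity of adaptive flow samplers is treated in \cite{PM18,BGBL22}, and \cite{Gab26} is a recent survey. Rates for adaptive importance sampling with convex objectives are given in \cite{AM21}, and finite-time guarantees for learning a linear preconditioner in \cite{HMN26}. Raising a rejection envelope after an observed violation goes back at least to \cite{CBD02}. Chen, Lov\'asz and Pak \cite{CLP99} showed that lifted chains can mix in time about $\Phi^{-1}$, by a construction that uses global knowledge of the chain. We are not aware of an earlier bound like \eqref{eq:intro} for general model classes.

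Several tools are borrowed. The training rules are the halving method \cite{Lit88} and learning by cutting planes \cite{MT94}. Bounding a query cost by the number of mistakes times the cost of exposing one is familiar from exact learning \cite{Ang88,Heg95}. That even a slow chain soon becomes locally stationary is the theme of \cite{LMRRW24}, and the entropy inequality we use for this is due to Miclo \cite{Mic97}. The $L^1$ form of the conductance inequality is classical \cite{LS88}. Our complexity viewpoint follows \cite{MN07}.

Section~\ref{sec:prelim} introduces training rules and the property that replaces contraction. Section~\ref{sec:main} states the error bounds, the lower bounds and applications to flows. Section~\ref{sec:di} treats doubly intractable problems. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

All functions are assumed jointly measurable. We consider bounded $h$ and write $\osc(h)=\sup h-\inf h$. This is the Lipschitz seminorm for the trivial metric. The letters $c$ and $C$, when not otherwise specified, denote positive absolute constants.

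An \emph{evaluation} at $x$ returns a fresh random number $\widetilde p(x)$ with
\[
\E\,\widetilde p(x)=p(x),\qquad p(x)/\kappa\le\widetilde p(x)\le\kappa\,p(x),
\]
for a known $\kappa\ge1$. Exact evaluation is the case $\kappa=1$, which we assume whenever flows are used.

\subsection{Metropolis kernels and conductance}

Let $Q$ be a $\nu$-reversible Markov kernel. For integrable $f\ge0$ let $K_f$ be the lazy Metropolis kernel. With probability $1/2$ it stays at $x$. Otherwise it proposes $y\sim Q(x,\cdot)$ and accepts with probability $\min\{1,f(y)/f(x)\}$. It is self-adjoint on $L^2(f\nu)$ with spectrum in $[0,1]$. Its flux is the symmetric measure
\[
F_f(\d x,\d y)=\tfrac12\min\{f(x),f(y)\}\,\nu(\d x)\,Q(x,\d y).
\]
We say that $K_p$ has \emph{conductance at least} $\Phi\in(0,1]$ if
\begin{equation}\label{eq:cond}
F_p(A\times A^c)\ge\Phi\,C_p\,\pi(A)\pi(A^c)\qquad\text{for all measurable }A.
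\end{equation}

\subsection{Witnesses and training rules}

A \emph{model} is a function $f\colon\cX\to[0,\infty)$. It is used either as a surrogate, which should be close to $p$, or as an envelope, which should lie above $p$.

\begin{defi}
A \emph{witness against a surrogate} $f$, at tolerance $w\ge\kappa$, is a pair $(x,v)$ with $v\in[p(x)/\kappa,\kappa p(x)]$ and $v\notin[f(x)/w,wf(x)]$. A \emph{witness against an envelope} $f$ is a pair $(x,p(x))$ with $p(x)>f(x)$.

A \emph{training rule} maps each finite list of such pairs to a model. A list is \emph{admissible} if every entry is a witness against the model built from the preceding entries. The rule has \emph{mistake bound} $s$ if no admissible list is longer than $s$.

An envelope rule has \emph{overhead} $w\ge1$ if, along admissible lists, its models have the form $f=aq$ with a probability density $q$ and a number $a\le wC_p$.
\end{defi}

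Such rules exist as soon as the class contains good models. Nothing is required of its other members.

\begin{prop}\label{prop:halving}
Let $\lambda$ be a probability measure on $\Theta$, and let $G\subseteq\Theta$ be an unknown set with $\lambda(G)\ge2^{-s_0}$.
\begin{enumerate}[(a)]
\item Suppose that $f_\theta/w_0\le p\le w_0f_\theta$ for all $\theta\in G$. Then there is a surrogate rule with tolerance $\kappa w_0$ and mistake bound $s_0$.
\item Suppose that $p\le w_0C_p\,q_\theta$ for all $\theta\in G$, and that a number $a_0\in(0,C_p]$ is known. Then there is an envelope rule with overhead $4w_0$ and mistake bound $(s_0+1)L$, where $L=1+\lceil\log_2(w_0C_p/a_0)\rceil$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $V$ be the set of $\theta$ such that no listed pair is a witness against $f_\theta$. Then $G\subseteq V$. Let $f(x)$ be a median of $f_\theta(x)$ under $\lambda(\cdot\mid V)$. A witness against $f$ is a witness against at least half of $V$, so it at least halves $\lambda(V)$. This can happen at most $s_0$ times.

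(b) Work at a level $a$, initially $a_0$. Let $V$ be the set of $\theta$ with $aq_\theta\ge p$ at all witnesses received at this level, and put $f=2a\int q_\theta\,\lambda(\d\theta\mid V)$. By Markov's inequality, a witness against $f$ at least halves $\lambda(V)$. Once $\lambda(V)<2^{-s_0}$, double $a$ and reset $V=\Theta$. A level $a\ge w_0C_p$ is never left, because $G\subseteq V$ there. Hence $a\le2w_0C_p$ throughout. At most $L$ levels occur, each with at most $s_0+1$ witnesses.
\end{proof}

These rules may be expensive to compute. Under convexity they can be made efficient. We use Vaidya's cutting plane method \cite{Vai96}. Given a separation oracle for a convex subset of a ball of radius $R$ in $\R^k$, it either finds a point of the set or certifies that the set contains no ball of radius $r$. It makes $O(k\log(2kR/r))$ oracle calls and a number of arithmetic operations polynomial in $k$ and $\log(R/r)$.

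\begin{prop}\label{prop:convex}
Let $\Theta\subseteq\R^k$ be convex, given by a separation oracle and contained in a known ball of radius $R$. Suppose that $G$ contains a ball of radius $r$. In case (a) let $\log f_\theta(x)$ be affine in $\theta$. In case (b) let $\log q_\theta(x)$ be concave and differentiable in $\theta$. Then Proposition~\ref{prop:halving} holds with $s_0=O(k\log(2kR/r))$. The rule uses a single parameter at a time, and runs in polynomial time given values and $\theta$-gradients of the models.
\end{prop}

\begin{proof}
Use the current query point $\theta\in\Theta$ of the cutting plane method, with the model $f_\theta$ or $aq_\theta$. A witness is a convex constraint that $\theta$ violates, and so it provides a separating hyperplane. All of $G$ satisfies the constraint in case (a), and also in case (b) once $a\ge w_0C_p$. In case (b), double $a$ and restart whenever the method certifies that no ball of radius $r$ remains.
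\end{proof}

For instance, let $\log f_\theta(x)=\langle\theta,\psi(x)\rangle$ with $\|\psi(x)\|\le1$. Suppose that $\sup_x|\log p(x)-\log f_{\theta^*}(x)|\le1$ for some $\|\theta^*\|\le R-1$. Then part (a) applies with $w_0=e^2$ and $r=1$.

\subsection{Self-auditing schemes}

Our algorithms work in rounds. Round $j$ produces a point $X_j$, a weight $\omega_j\ge0$ and the indicator $J_j$ of having found a witness. The model changes only if $J_j=1$. The estimator is
\[
\widehat\pi_m(h)=\frac{\sum_{j=1}^m\omega_jh(X_j)}{\sum_{j=1}^m\omega_j},
\]
with $\widehat\pi_m(h)=h(X_1)$ if all weights vanish. Let $\cF_j$ be the history up to the end of round $j$, and set $\beta_j=\PP(J_j=1\mid\cF_{j-1})$.

\begin{defi}\label{def:audit}
A scheme is \emph{self-auditing} with constants $v,\Lambda,b_1,b_2,\ldots\ge0$ if, for every $j$ and every bounded $h$,
\begin{enumerate}[(i)]
\item $\E[\omega_j^2\mid\cF_{j-1}]\le v$;
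\item $\E[\omega_j\mid\cF_{j-1}]\ge1-\Lambda\beta_j-b_j$;
\item $\big|\E[\omega_j(h(X_j)-\pi(h))\mid\cF_{j-1}]\big|\le(\Lambda\beta_j+b_j)\osc(h)$.
\end{enumerate}
\end{defi}

We write $e_m(h)=(\E|\widehat\pi_m(h)-\pi(h)|^2)^{1/2}$ for the root mean squared error.

\begin{lem}\label{lem:audit}
If a scheme is self-auditing and $\sum_jJ_j\le s$ almost surely, then
\[
e_m(h)\le\osc(h)\Big(2\sqrt{\frac vm}+\frac{3\Lambda s}{m}+\frac2m\sum_{j=1}^mb_j\Big).
\]
\end{lem}

\begin{proof}
We may assume $\pi(h)=0$ and $\osc(h)=1$, so that $|h|\le1$. Put $N=\sum_j\omega_jh(X_j)$, $D=\sum_j\omega_j$ and $A=\sum_j\beta_j$, with all sums over $j\le m$. Since $|\widehat\pi_m(h)|\le1$,
\[
m|\widehat\pi_m(h)|\le|N|+(m-D)_+ .
\]
Subtracting conditional expectations from the summands of $N$ and $D$ leaves martingale sums $M$ and $M'$. By (i), each has $L^2$ norm at most $\sqrt{vm}$. By (ii) and (iii),
\[
m|\widehat\pi_m(h)|\le|M|+|M'|+2\Lambda A+2\sum_jb_j .
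\]
Finally, $\beta_j$ is $\cF_{k-1}$-measurable for $k\ge j$, so
\[
\E A^2\le2\sum_j\E\Big[\beta_j\sum_{k\ge j}\beta_k\Big]
=2\sum_j\E\Big[\beta_j\sum_{k\ge j}J_k\Big]\le2s\,\E A\le2s^2 .
\]
The claim follows from $2\sqrt2\le3$.
\end{proof}

\section{Mean squared error bounds}\label{sec:main}

\subsection{Main results}

We begin with surrogate targets.

\begin{ass}\label{ass:sur}
The measure $\nu$ is a probability measure, and $K_p$ has conductance at least $\Phi$. We can sample from an initial distribution $r_0\nu$ with known density $r_0$, and we know $B\ge0$ such that $e^{-B}r_0\le p\le1$.
\end{ass}

This allows a cold start. On a finite space, for example, the initial distribution may be a point mass at any state where $p$ is positive.

\begin{alg}\label{alg:sur}
Fix a surrogate rule with tolerance $w\ge\kappa$, and positive integers $T_1,T_2,\ldots$ Round $j$ consists of the following steps.
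\begin{enumerate}
\item Take the current model $f_0$ and clip it to $f=\max\{\min\{f_0,1\},e^{-B}r_0\}$.
\item Draw $t$ uniformly from $\{0,\ldots,T_j-1\}$. Run $K_f$ for $t$ steps from $r_0\nu$ and call the endpoint $X_j$. Draw $Y_j\sim Q(X_j,\cdot)$.
\item Evaluate at $X_j$ and at $Y_j$.

\textbf{If} either result is a witness against $f$, \textbf{then} set $J_j=1$ and $\omega_j=0$, and pass one such witness to the training rule.

\textbf{Else} set $J_j=0$ and $\omega_j=w\,\widetilde p(X_j)/f(X_j)$.
\end{enumerate}
\end{alg}

Step 2 does not evaluate $p$. The proposal $Y_j$ is checked even if the surrogate chain would reject it. This is how a spurious barrier is discovered.

\begin{thm}\label{thm:sur}
Let Assumption~\ref{ass:sur} hold, and let the rule have mistake bound $s$. Then $m$ rounds of Algorithm~\ref{alg:sur} use $2m$ evaluations and at most $s$ adaptations, and for every bounded $h$,
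\[
e_m(h)\le\osc(h)\bigg(\frac{2w^2}{\sqrt m}+\frac{\kappa^2w^2}{\Phi m}\Big(6s+2\sum_{j=1}^m\sqrt{\frac B{T_j}}\Big)\bigg).
\]
In particular, any increasingly rare schedule with $T_j\ge Bj^3$ gives
\[
e_m(h)\le\osc(h)\Big(\frac{2w^2}{\sqrt m}+\frac{6\kappa^2w^2(s+1)}{\Phi m}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. The schedule does not depend on $\Phi$ or $s$. For bounded $w$, mean squared error $\eps\osc(h)^2$ costs
\begin{equation}\label{eq:cost}
O\Big(\frac1\eps+\frac{s+1}{\Phi\sqrt\eps}\Big)
\end{equation}
evaluations.

\begin{rem}
The saving concerns evaluations of $p$. The surrogate chain still makes polynomially many steps, and $T_j=O(1+B/(\Phi^2\eps))$ per round is enough for \eqref{eq:cost}. The price of the theorem is that the class must approximate $\log p$ uniformly, up to an additive constant. This constant need not tend to zero with $\eps$, since the weights remove the remaining bias.
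\end{rem}

We turn to flows. They can be sampled directly, so no surrogate chain is needed. Exploration is provided by a distribution $\sigma$ and a Markov kernel $P$ that we can simulate. We do not need their densities, and neither has to preserve $\pi$.

\begin{ass}\label{ass:flow}
There are $\Phi\in(0,1]$ and $\eta\ge0$ such that, for all measurable $S$,
\[
\sigma(S^c)+\int_SP(x,S^c)\,\pi(\d x)\ge\Phi\,\big(\pi(S^c)-\eta\big).
\]
\end{ass}

\begin{alg}\label{alg:flow}
Fix an envelope rule. Round $j$, with current model $f=aq$, consists of the following steps.
\begin{enumerate}
\item Draw $X_j\sim q\nu$ and set $\omega_j=\min\{p(X_j)/q(X_j),a\}$.
\item Draw $Y_j\sim P(X_j,\cdot)$ and $Y_j'\sim\sigma$, and evaluate $p$ at both points.
\item \textbf{If} $p>f$ at one of them, \textbf{then} set $J_j=1$ and pass one such witness to the training rule. \textbf{Else} set $J_j=0$.
\end{enumerate}
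\end{alg}

\begin{thm}\label{thm:flow}
Let Assumption~\ref{ass:flow} hold, and let the rule have overhead $w$ and mistake bound $s$. Then $m$ rounds of Algorithm~\ref{alg:flow} use $3m$ evaluations, and for every bounded $h$,
\[
e_m(h)\le\osc(h)\Big(2\sqrt{\frac wm}+\frac{6ws}{\Phi m}+2\eta\Big).
\]
\end{thm}

\begin{proof}
Dividing all weights by $C_p$ does not change the estimator. We check Definition~\ref{def:audit} for the rescaled weights. Condition on $\cF_{j-1}$ and put $S=\{p\le f\}$. For bounded $g$,
\[
\E[\omega_jg(X_j)]=C_p^{-1}\int g\,\min\{p,f\}\,\d\nu .
\]
The measure on the right lies between $\one_S\pi$ and $\pi$. Hence (ii) and (iii) hold with $\pi(S^c)$ in place of $\Lambda\beta_j+b_j$. Moreover, $\omega_j\le w$ and $\E\omega_j\le1$ give (i) with $v=w$.

On $S$ we have $q\ge p/a\ge p/(wC_p)$. Therefore
\[
\beta_j\ge\max\Big\{\sigma(S^c),\ \frac1w\int_SP(x,S^c)\,\pi(\d x)\Big\}\ge\frac{\Phi}{2w}\big(\pi(S^c)-\eta\big).
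\]
Apply Lemma~\ref{lem:audit} with $\Lambda=2w/\Phi$ and $b_j=\eta$.
\end{proof}

\subsection{Optimality}

In the following lower bounds an algorithm may be randomized and adaptive, may evaluate $p$ anywhere, and has unlimited computing power. It knows $h$ and the family to which the target belongs.

\begin{thm}\label{thm:lower}
There is $c>0$ such that the following holds for all integers $s\ge2$, all $\Phi\le1/12$ and all $\eps\le c$. In each part there are a finite family of targets and a function $0\le h\le1$. We consider algorithms with mean squared error at most $\eps$ on every member of the family.
\begin{enumerate}[(a)]
\item The family can be chosen to satisfy the hypotheses of Theorem~\ref{thm:sur}, with $\kappa=1$, $w=2$ and a common training rule, so that every such algorithm needs
\[
c\Big(\frac1\eps+\frac s\Phi+\frac1{\Phi\sqrt\eps}\Big)
\]
evaluations in the worst case. There is also such a family on which non-adaptive algorithms need $2^{s-2}$ evaluations.
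\item The family can be chosen to satisfy the hypotheses of Theorem~\ref{thm:flow}, with $w=2$, $\eta=0$ and a common training rule, so that every such algorithm needs
\[
c\Big(\frac1\eps+\frac s{\Phi\sqrt\eps}\Big)
\]
calls to $p$, $\sigma$ and $P$ in the worst case.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Thus Theorem~\ref{thm:flow} is minimax optimal for bounded overhead. Theorem~\ref{thm:sur} is optimal jointly in $(s,\Phi)$ at fixed accuracy, and jointly in $(\Phi,\eps)$ at fixed $s$. We do not know whether the full product $s/(\Phi\sqrt\eps)$ is necessary for Metropolis kernels.

\subsection{Application to normalizing flows}

Consider triangular maps $T_\theta$ on $\R^d$ as in \cite{PM18}, with components
\[
T_{\theta,i}(x)=\sum_l\theta_{il}\,\psi_{il}(x_1,\ldots,x_i).
\]
Let $\Theta\subseteq\R^k$ be a convex set on which each $T_{\theta,i}$ is a bijection in $x_i$ with positive derivative. With $\varphi$ the standard Gaussian density, the flow has density
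\[
q_\theta(x)=\varphi(T_\theta(x))\prod_{i=1}^d\partial_iT_{\theta,i}(x).
\]
Its logarithm is concave in $\theta$. So Proposition~\ref{prop:convex} gives polynomial-time training for these flows, with $s=O(Lk\log(2kR/r))$. It remains to provide exploration.

\begin{cor}\label{cor:flow}
Let an envelope rule have overhead $w$ and mistake bound $s$, and let $\osc(h)\le1$ and $\eps\in(0,1)$. Algorithm~\ref{alg:flow} reaches mean squared error $\eps$ in the following numbers of rounds.
\begin{enumerate}[(a)]
\item \emph{Local moves.} Let $P=K_p$ have conductance at least $\Phi_0$, and let $\sigma\le M\pi$. Then $O(w/\eps+wsM/(\Phi_0\sqrt\eps))$ rounds suffice.
\item \emph{Separated modes.} Let $\pi=\sum_{i=1}^K\alpha_i\pi_i$ with unknown weights $\alpha_i$. Let $\sigma=K^{-1}\sum_i\sigma_i$, where $\sigma_i$ is within total variation distance $\sqrt\eps/4$ of $\pi_i$. Then $O(w/\eps+wsK/\sqrt\eps)$ rounds suffice, for any $P$.
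\end{enumerate}
\end{cor}

\begin{proof}
(a) If $\pi(S)\le1/(2M)$, then $\sigma(S^c)\ge1/2$. Otherwise \eqref{eq:cond} bounds the integral in Assumption~\ref{ass:flow} from below by $\Phi_0\pi(S^c)/(2M)$. So the assumption holds with $\Phi=\Phi_0/(2M)$ and $\eta=0$.

(b) We have $K\sigma(A)\ge\sum_i\alpha_i\sigma_i(A)\ge\pi(A)-\sqrt\eps/4$ for all $A$. So it holds with $\Phi=1/K$ and $\eta=\sqrt\eps/4$.
\end{proof}

Part (b) is the setting of \cite{GRV22}, where a local chain is started in each known basin. The bound does not involve the time needed to cross the barriers. The class has to approximate only $\pi$, and not the wrongly weighted mixture $\sigma$.

\begin{rem}
The training rule matters. Let $\pi$ be uniform on $\{1,\ldots,N\}$, let $q_\theta$ be uniform on $\{1,\ldots,\theta\}$, and let $P$ be the lazy simple random walk, so that $\Phi_0\ge1/N$. Let $\sigma$ be uniform on the lower half. Corollary~\ref{cor:flow}(a), with $a_0=C_p$, gives constant accuracy after $O(N\log N)$ rounds.

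Suppose instead that we alternate independence Metropolis steps with steps of $P$, and fit $\theta$ to the history by maximum likelihood, the criterion used in \cite{GRV22,HR26}. Then $\theta$ is the largest state visited. Once $\theta\ge N/2$, it grows by one with probability at most $2/N$ per iteration. Order $N^2$ iterations pass before the top quarter is seen.
\end{rem}

\section{Doubly intractable problems}\label{sec:di}

Let $\nu$ be a prior, let $\mu$ be a probability measure on a data space, and let $\bar y$ be an observation. The posterior is
\[
\pi(\d x)\propto\frac{e^{-E(\bar y,x)}}{z^*(x)}\,\nu(\d x),\qquad z^*(x)=\int e^{-E(y,x)}\,\mu(\d y),
\]
where $z^*$ cannot be evaluated. We use the cost model of \cite[Section~4]{HR26}, which charges for evaluations of $E$, draws from $\mu$ and evaluations of $h$. The best bound obtained there for mean squared error $\eps$ is of order $\eps^{-2}\log^2\eps^{-1}$, under simultaneous contraction.

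Suppose that $\ell(x)\le e^{-E(y,x)}\le u(x)$ for all $y$, with known positive functions satisfying $u/\ell\le R$. This is a uniform version of the integrated condition in \cite{HR26}. Put
\[
p(x)=\frac{e^{-E(\bar y,x)}}{R\,z^*(x)}\in[R^{-2},1].
\]
We assume that $\nu$ can be sampled and that surrogates can be evaluated without calling $E$.

\begin{cor}\label{cor:di}
Let $K_p$ have conductance at least $\Phi$. Suppose that a surrogate rule for $p$ has mistake bound $s$, for $\kappa=2$ and a tolerance bounded by an absolute constant. For $\osc(h)\le1$ and $\eps\le1/2$, mean squared error $\eps$ can be reached at expected cost
\[
O(R\,m\log m),\qquad m=\frac1\eps+\frac{s+1}{\Phi\sqrt\eps}.
\]
\end{cor}

\begin{proof}
To evaluate at $x$, repeatedly draw $Y\sim\mu$ and accept it with probability $e^{-E(Y,x)}/u(x)$. Let $N$ be the number of trials needed for $k$ acceptances. Then $\E N=ku(x)/z^*(x)\le kR$, and
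\[
\widehat p(x)=\frac{e^{-E(\bar y,x)}N}{R\,k\,u(x)}
\]
has mean $p(x)$ and variance at most $p(x)^2/k$. By Chernoff's bound it lies in $[p(x)/2,2p(x)]$ except with probability $O(e^{-ck})$.

By the Cauchy--Schwarz inequality, conditioning on this interval changes the mean by $O(e^{-ck/2})p(x)$. Mixing in an endpoint of the interval with probability $O(e^{-ck/2})$ restores the mean. Hence $\widehat p(x)$ can be coupled to a valid evaluation with $\kappa=2$, with failure probability $O(e^{-ck/2})$.

Run Algorithm~\ref{alg:sur} with $r_0=1$ and $B=2\log R$ for $O(m)$ rounds, using $k=O(\log m)$. If the training rule ever fails, return $h(X_1)$. With probability at least $1-\eps/2$ all couplings succeed, and otherwise the error is at most one. Theorem~\ref{thm:sur} bounds the mean squared error of the coupled run by $\eps/2$.
\end{proof}

For a fixed problem the cost is therefore $O(\eps^{-1}\log\eps^{-1})$. The leading term does not depend on the mixing of any Markov chain.

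\appendix

\section{Proof of Theorem~\ref{thm:sur}}\label{app:upper}

The first lemma holds for every clipped surrogate, with no assumption on its mixing.

\begin{lem}\label{lem:local}
Let $e^{-B}r_0\le f\le1$. Let $gf\nu$ be the law of $K_f$ started from $r_0\nu$ and stopped at a uniform time in $\{0,\ldots,T-1\}$. Then
\[
\int|g(x)-g(y)|\,F_f(\d x,\d y)\le2\sqrt{B/T}.
\]
\end{lem}

\begin{proof}
Write $K=K_f$. By reversibility, the law at time $t$ is $g_tf\nu$ with $g_t=K^tg_0$ and $g_0=r_0/f\le e^B$. We set these densities to zero on $\{f=0\}$. Let $H_t=\int g_t\log g_t\,f\,\d\nu$. Then $H_0\le B$. Jensen's inequality gives $H_t\ge-\log\int f\,\d\nu\ge0$.

For a random variable $\xi\ge0$ with $\E\xi^2=1$, Jensen's inequality also gives
\[
\E[\xi^2\log\xi^2]\ge-2\log\E\xi\ge1-(\E\xi)^2 .
\]
Apply this, after scaling, to $\sqrt{g_t}$ under $K(x,\cdot)$, and integrate against $f\nu$. With inner products in $L^2(f\nu)$,
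\begin{align*}
H_t-H_{t+1}&=\int\big[K(g_t\log g_t)-(Kg_t)\log(Kg_t)\big]f\,\d\nu\\
&\ge\int\big[Kg_t-(K\sqrt{g_t})^2\big]f\,\d\nu\\
&=\langle\sqrt{g_t},(I-K^2)\sqrt{g_t}\rangle\ \ge\ \langle\sqrt{g_t},(I-K)\sqrt{g_t}\rangle=:D_t .
\end{align*}
The last inequality uses $0\le K\le I$. Consequently $\sum_{t<T}D_t\le B$.

Now
\[
\int\big(\sqrt{g_t(x)}-\sqrt{g_t(y)}\big)^2\d F_f=2D_t,\qquad
\int\big(\sqrt{g_t(x)}+\sqrt{g_t(y)}\big)^2\d F_f\le4\int g_t(x)\,\d F_f\le2 .
\]
By the Cauchy--Schwarz inequality, $\int|g_t(x)-g_t(y)|\,\d F_f\le2\sqrt{D_t}$. Average over $t<T$ and use the concavity of the square root.
\end{proof}

The second lemma involves only the true target.

\begin{lem}\label{lem:cheeger}
Under \eqref{eq:cond}, for all bounded $\phi\ge0$ and bounded $h$,
\[
\Big|\int\phi\,(h-\pi(h))\,p\,\d\nu\Big|\le\frac{\osc(h)}{2\Phi}\int|\phi(x)-\phi(y)|\,F_p(\d x,\d y).
\]
\end{lem}

\begin{proof}
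Apply \eqref{eq:cond} to $A=\{\phi>t\}$ and integrate over $t>0$. This gives
\[
\int|\phi(x)-\phi(y)|\,\d F_p\ge\Phi\,C_p\iint|\phi(x)-\phi(y)|\,\pi(\d x)\pi(\d y).
\]
The left-hand side of the claim equals
\[
\frac{C_p}2\Big|\iint(\phi(x)-\phi(y))(h(x)-h(y))\,\pi(\d x)\pi(\d y)\Big|,
\]
and $|h(x)-h(y)|\le\osc(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sur}]
\textbf{The number of witnesses.} Let $(x,v)$ be a witness against the clipped model $f$. We show that it is also a witness against $f_0$.

Suppose $v>wf(x)$. Since $v\le\kappa\le w$, we get $f(x)<1$, and so $f_0(x)\le f(x)$. Suppose instead $v<f(x)/w$. Then $f(x)>wv\ge p(x)\ge e^{-B}r_0(x)$, and so $f(x)\le f_0(x)$. In both cases the pair is a witness against $f_0$. The list passed to the rule is therefore admissible, and $\sum_jJ_j\le s$.

\medskip
\textbf{The weights.} Fix $j$, condition on $\cF_{j-1}$ and drop the index. On $\{J=0\}$ we have $1\le\omega\le w^2$. Hence $\E\omega^2\le w^4$ and $\E\omega\ge1-\beta$.

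\medskip
\textbf{The bias.} Let $W=\kappa w$, and define the set on which the surrogate is roughly right,
\[
S=\{x:\ f(x)/W\le p(x)\le Wf(x)\}.
\]
Every evaluation at a point outside $S$ is a witness. Thus
\begin{equation}\label{eq:beta}
\PP(X\notin S\text{ or }Y\notin S)\le\beta .
\end{equation}
Let $gf\nu$ be the law of $X$, and put $\phi=g\one_S$. We show that $\phi$ varies little along the transitions of the \emph{true} chain.

On $S\times S$ we have $F_p\le WF_f$. On $S\times S^c$ we have $|\phi(x)-\phi(y)|=g(x)$ and
\[
F_p(\d x,\d y)\le\tfrac12Wf(x)\,\nu(\d x)\,Q(x,\d y).
\]
The set $S^c\times S$ contributes the same amount by symmetry, and $S^c\times S^c$ contributes nothing. By Lemma~\ref{lem:local} and \eqref{eq:beta},
\begin{align}
\int|\phi(x)-\phi(y)|\,\d F_p&\le W\int|g(x)-g(y)|\,\d F_f+W\,\PP(X\in S,\,Y\notin S)\notag\\
&\le W\big(2\sqrt{B/T}+\beta\big).\label{eq:key}
\end{align}

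Assume $\pi(h)=0$ and $\osc(h)=1$, and set $\omega'=w\,\one_S(X)\,\widetilde p(X)/f(X)$. Evaluations are unbiased, so
\[
\E[\omega'h(X)]=w\int\phi\,h\,p\,\d\nu .
\]
If $J=0$, then $X\in S$ and $\omega'=\omega$. If $J=1$, then $\omega=0$ and $\omega'\le W^2$. Hence $0\le\omega'-\omega\le W^2J$. Lemma~\ref{lem:cheeger} and \eqref{eq:key} now yield
\[
|\E[\omega h(X)]|\le W^2\beta+\frac{wW}{2\Phi}\big(2\sqrt{B/T}+\beta\big)\le\frac{W^2}{\Phi}\big(2\beta+\sqrt{B/T}\big).
\]

The scheme is therefore self-auditing with
\[
v=w^4,\qquad\Lambda=\frac{2W^2}\Phi,\qquad b_j=\frac{W^2}\Phi\sqrt{\frac B{T_j}} .
\]
Lemma~\ref{lem:audit} gives the first bound. The second follows from $\sum_jj^{-3/2}\le3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to give one family for each summand, and then to choose the family belonging to the largest summand. Let $n$ be the number of calls made by an algorithm.

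We use Le Cam's two-point bound. Suppose that $\pi(h)$ differs by at least $4\sqrt\eps$ between two scenarios, in each of which the target may be random. Suppose also that the laws of the algorithm's observations are within total variation distance $1/2$. Then the mean squared error is at least $2\eps$ for some target.

Let $N$ be the largest even integer with $4(N+1)\le1/\Phi$. Then $N\ge2$ and $N-1>1/(20\Phi)$. All spaces below are finite and $\nu$ is uniform. When checking \eqref{eq:cond} or the overhead we omit the common factor $1/|\cX|$.

\medskip
\textbf{The term $s/\Phi$ in (a).} Let $\cX$ be the tree of words of length at most $s$ over $\{1,\ldots,N\}$. The kernel $Q$ proposes each neighbour with probability $1/(N+1)$ and otherwise stays. For a hidden word $\theta$ of length $s$, let $p=2^{i-s}$ at its prefix of length $i$, for $0\le i\le s$, and let $p=0$ elsewhere. The chain starts at the empty word.

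To check \eqref{eq:cond}, we may assume $\theta\notin A$ and $\pi(A)>0$. Let $i$ be the length of the longest prefix of $\theta$ in $A$. Then $C_p\pi(A)\le2^{i+1-s}$, and the edge to the next prefix has flux $2^{i-s}/(2(N+1))$. So the conductance is at least $1/(4(N+1))\ge\Phi$. The training rule predicts $p$ on the prefixes known so far and zero elsewhere. Each witness is a longer prefix, so the mistake bound is $s$.

Draw $\theta$ uniformly. An evaluation at a word can be simulated by testing its letters, beyond the known prefix, until the first test fails. So each evaluation causes at most one failed test. The numbers of distinct failed tests needed to find the first $s-1$ letters are independent and uniform on $\{0,\ldots,N-1\}$. Their sum is symmetric about $(s-1)(N-1)/2$, which exceeds $s/(80\Phi)$.

If $n\le s/(80\Phi)$, then with probability at least $1/2$ the algorithm does not find all of these letters. In that case its output is independent of the last letter. Let $h$ be the indicator of the words of length $s$ whose last letter is at most $N/2$. Then $\pi(h)$ is either $0$ or at least $1/2$, with equal conditional probabilities. The mean squared error is therefore at least $1/32$.

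A non-adaptive algorithm learns about the last letter only if one of its queries has the first $s-1$ letters right. This has probability at most $nN^{1-s}$, which is at most $1/2$ for $n\le2^{s-2}$. The same error bound follows.

\medskip
\textbf{The term $1/(\Phi\sqrt\eps)$ in (a).} Take $K=\lfloor1/(4\sqrt\eps)\rfloor-1$ roots, each with $N$ leaves. From a root, $Q$ proposes each root with probability $1/(2K)$ and each of its own leaves with probability $1/(2N)$. From a leaf it proposes its root with probability $1/(2N)$ and otherwise stays. The chain starts at a root.

Let $p=1$ on the roots. In the first scenario $p=0$ on all leaves. In the second, $p=1$ on one uniformly chosen leaf and $p=0$ on the others. A cut with $i$ roots on one side, $0<i<K$, has flux at least $i(K-i)/(4K)$, while $C_p\pi(A)\pi(A^c)\le2i(K-i)/K$. The cut that isolates the chosen leaf has flux $1/(4N)$, while $C_p\pi(A)\pi(A^c)\le1$. So \eqref{eq:cond} holds. Predicting zero on the leaves until a witness appears makes at most one mistake.

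For the indicator $h$ of the leaves, $\pi(h)$ differs by $1/(K+1)\ge4\sqrt\eps$ between the scenarios. If $n\le KN/2$, the chosen leaf is found with probability at most $1/2$. Le Cam's bound applies.

\medskip
\textbf{The term $1/\eps$ in (a) and (b).} Let $\cX$ consist of two halves of $M$ points each, with $M$ large. Put $p=1$ on the first half. On the second half put $p=1$ on a uniformly random subset, and $p=1/2$ elsewhere. The subset has relative size $1/2$ in one scenario and $1/2+40\sqrt\eps$, up to rounding, in the other.

The model $f=1$ has no witness, either as a surrogate at tolerance $2$ or as an envelope with overhead $2$. The kernel $Q(x,\cdot)=\nu$ gives conductance at least $1/4$, and $\sigma=\nu$ satisfies $\sigma\ge\pi/2$. We take $P$ to be the identity kernel.

For the indicator $h$ of the second half, $\pi(h)$ differs by at least $4\sqrt\eps$. As $M\to\infty$, the informative observations become at most $n$ independent coin tosses whose biases differ by $40\sqrt\eps$. Their laws are within distance $1/4$ if $n\le c/\eps$. Le Cam's bound applies for large $M$.

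\medskip
\textbf{The term $s/(\Phi\sqrt\eps)$ in (b).} Let $\delta=24\sqrt\eps\le1$. Let $\mathbb F$ be a field with a large even number $M$ of elements, and let $\cX=\{o\}\cup\mathbb F^2$. Draw a uniformly random polynomial $\theta$ over $\mathbb F$ of degree less than $s$. In the first scenario let $A=\mathbb F$. In the second let $A$ be a uniformly random half of $\mathbb F$. Put $\Gamma=\{(t,\theta(t)):t\in A\}$ and
\[
p(o)=1,\qquad p=\delta/M\ \text{ on }\Gamma,\qquad p=0\ \text{ elsewhere}.
\]
The distribution $\sigma$ returns a uniform point of $\Gamma$ with probability $\Phi\delta$, and $o$ otherwise. Then $\sigma\ge\Phi\pi$, so Assumption~\ref{ass:flow} holds with $\eta=0$ and the identity kernel $P$.

The training rule covers $o$ and the witnesses received so far. After $s$ witnesses it interpolates $\theta$ and covers the whole graph of $\theta$. It has mistake bound $s$ and overhead $1+\delta\le2$.

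For $h=\one_{\mathbb F^2}$, the values of $\pi(h)$ are $\delta/(1+\delta)$ and $\delta/(2+\delta)$. They differ by at least $\delta/6=4\sqrt\eps$.

Let $n\le s/(4\Phi\delta)$, and use the same coins in both scenarios to decide which draws from $\sigma$ return $o$. By Markov's inequality, with probability at least $3/4$ fewer than $s$ of the first $n$ draws differ from $o$. The values of $\theta$ at any $s$ distinct points are independent and uniform. On this event we can therefore couple both scenarios, with failure probability $O(n^2/M)$, to one common experiment. In it the draws other than $o$ are independent uniform points of $\mathbb F^2$, and every evaluation at a point of $\mathbb F^2$ not yet drawn returns zero.

For large $M$ the two laws of the observations are thus within distance $1/2$. Le Cam's bound completes the proof. \qed

\begin{thebibliography}{LMRRW24}
\bibitem[AM21]{AM21} \"O.~D. Akyildiz and J.~M\'iguez, \emph{Convergence rates for optimised adaptive importance samplers}, Stat. Comput. \textbf{31} (2021).
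\bibitem[Ang88]{Ang88} D.~Angluin, \emph{Queries and concept learning}, Mach. Learn. \textbf{2} (1988).
\bibitem[BGBL22]{BGBL22} J.~Brofos, M.~Gabri\'e, M.~Brubaker and R.~Lederman, \emph{Adaptation of the independent Metropolis--Hastings sampler with normalizing flow proposals}, AISTATS, 2022.
\bibitem[CBD02]{CBD02} B.~Caffo, J.~Booth and A.~Davison, \emph{Empirical supremum rejection sampling}, Biometrika \textbf{89} (2002).
\bibitem[CF05]{CF05} J.~A. Christen and C.~Fox, \emph{Markov chain Monte Carlo using an approximation}, J. Comput. Graph. Statist. \textbf{14} (2005).
\bibitem[CLP99]{CLP99} F.~Chen, L.~Lov\'asz and I.~Pak, \emph{Lifting Markov chains to speed up mixing}, STOC, 1999.
\bibitem[CMPS16]{CMPS16} P.~Conrad, Y.~Marzouk, N.~Pillai and A.~Smith, \emph{Accelerating asymptotically exact MCMC for computationally intensive models via local approximations}, J. Amer. Statist. Assoc. \textbf{111} (2016).
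\bibitem[DMSP22]{DMSP22} A.~Davis, Y.~Marzouk, A.~Smith and N.~Pillai, \emph{Rate-optimal refinement strategies for local approximation MCMC}, Stat. Comput. \textbf{32} (2022).
\bibitem[Gab26]{Gab26} M.~Gabri\'e, \emph{Leveraging generative models to assist Monte Carlo sampling}, arXiv:2608.07648, 2026.
\bibitem[GRV22]{GRV22} M.~Gabri\'e, G.~Rotskoff and E.~Vanden-Eijnden, \emph{Adaptive Monte Carlo augmented with normalizing flows}, Proc. Natl. Acad. Sci. USA \textbf{119} (2022).
\bibitem[Heg95]{Heg95} T.~Heged\H{u}s, \emph{Generalized teaching dimensions and the query complexity of learning}, COLT, 1995.
\bibitem[HMN26]{HMN26} M.~Hird, F.~Maire and J.~Negrea, \emph{A non-asymptotic analysis for learning and applying a preconditioner in MCMC}, arXiv:2602.10714, 2026.
\bibitem[HR26]{HR26} J.~Hofstadler and D.~Rudolf, \emph{Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC}, arXiv:2606.30018, 2026.
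\bibitem[Lit88]{Lit88} N.~Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Mach. Learn. \textbf{2} (1988).
\bibitem[LMRRW24]{LMRRW24} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman and D.~X. Wu, \emph{Locally stationary distributions: a framework for analyzing slow-mixing Markov chains}, FOCS, 2024.
\bibitem[LS88]{LS88} G.~Lawler and A.~Sokal, \emph{Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality}, Trans. Amer. Math. Soc. \textbf{309} (1988).
\bibitem[Mic97]{Mic97} L.~Miclo, \emph{Remarques sur l'hypercontractivit\'e et l'\'evolution de l'entropie pour des cha\^ines de Markov finies}, S\'eminaire de Probabilit\'es XXXI, 1997.
\bibitem[MN07]{MN07} P.~Math\'e and E.~Novak, \emph{Simple Monte Carlo and the Metropolis algorithm}, J. Complexity \textbf{23} (2007).
\bibitem[MT94]{MT94} W.~Maass and G.~Tur\'an, \emph{How fast can a threshold gate learn?}, in Computational Learning Theory and Natural Learning Systems, MIT Press, 1994.
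\bibitem[PH20]{PH20} J.~Park and M.~Haran, \emph{A function emulation approach for doubly intractable distributions}, J. Comput. Graph. Statist. \textbf{29} (2020).
\bibitem[PM18]{PM18} M.~Parno and Y.~Marzouk, \emph{Transport map accelerated Markov chain Monte Carlo}, SIAM/ASA J. Uncertain. Quantif. \textbf{6} (2018).
\bibitem[Rud09]{Rud09} D.~Rudolf, \emph{Explicit error bounds for lazy reversible Markov chain Monte Carlo}, J. Complexity \textbf{25} (2009).
\bibitem[Vai96]{Vai96} P.~Vaidya, \emph{A new algorithm for minimizing convex functions over convex sets}, Math. Program. \textbf{73} (1996).
\end{thebibliography}

\end{document}
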